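# Exact and Corrected Privacy Guarantees for Model-Protected Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-task learning (MTL), related tasks are trained jointly, so one task's model can leak to the others. Liang et al. proposed to prevent this by adding Wishart noise to the covariance matrix of the models. Their main theorem states that the resulting framework is $(\epsilon,\delta)$-private. That theorem is false as stated, so it has no proof at full strength. We give a scalar counterexample and prove two replacements from a single one-line identity. First, with the feature covariance and per-round budgets $\epsilon_t$, the unchanged framework is $(0,\,1-e^{-\sum_t\epsilon_t})$-private, and no finite $\epsilon$ permits a smaller $\delta$. Second, if the noise is a difference of two suitably scaled Wishart matrices, the original conclusion holds in full, including the case $\delta=0$. For the feature covariance, the corrected noise meets the spectral-norm bound that the original analysis uses.

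## 1 Introduction

Multi-task learning lets several learners benefit from what their problems have in common. The channel that carries this benefit also carries information about each participant. If every task belongs to one patient, for example, the models returned to the other participants should reveal little about that patient's model.

Liang et al. [1] formalized this requirement as *model-protected multi-task learning* (MP-MTL). In each round of their framework, a curator clips the models, forms their covariance matrix and adds a Wishart matrix to it. The tasks then update their models separately, using the noisy matrix. The main theorem of [1] (Theorem 1 there, called *the original theorem* below) asserts that this procedure is $(\epsilon,\delta)$-MP-MTL whenever a composition bound of the per-round budgets is at most $\epsilon$.

**The original theorem is false.** Its proof divides two shifted Wishart densities and overlooks that their supports differ. In dimension one the noise is exponential, so the released number is always an upper bound on the true one. A small release therefore excludes some inputs with certainty.

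Keeping track of the support shortens the analysis. The Wishart law in question is memoryless, like the exponential law, and this determines the privacy of the framework without any composition theorem. It also suggests the correction. A difference of two exponential variables is a Laplace variable, and a difference of two Wishart matrices turns out to play the same role for the trace norm.

This paper makes the following contributions.

- We refute the original theorem, and its corollary for the low-rank and group-sparse estimators, for every $\epsilon>0$ and $\delta<1-e^{-\epsilon}$ (Proposition 1).
- We determine the best guarantee for the unchanged framework with the feature covariance (Theorem 1).
- We change only the noise and prove the full original conclusion, for both types of covariance matrix and the same composition bound (Theorem 2).
- We show that the corrected noise is small and positive definite with high probability (Proposition 2).

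The privacy proofs use only the definition and density of the Wishart law and Hoeffding's lemma. They use no result of [1], and the composition bound is proved rather than cited.

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 states the results, and Section 5 concludes. Complete proofs are in the supplemental materials.

## 2 Related Works

### 2.1 Privacy-preserving MTL Approaches

As [1] observes, MP-MTL is a form of joint differential privacy [2]. The standard route to such a guarantee is the billboard argument of Hsu et al. [3]: publish a private signal, and let each participant combine it with their own data. Hu, Wu and Smith [4] use this approach for MTL. Our Lemma 3 is an instance of it.

### 2.2 Composition in Differential Privacy

The composition bound in [1] is Theorem 3.5 of Kairouz, Oh and Viswanath [5]. Our Lemma 4 reproves the case we need. Its proof follows the martingale method of Dwork, Rothblum and Vadhan [6], in the moment-generating-function form of Bun and Steinke [7]. The upper bound in Theorem 1 uses Doeblin's classical idea of a component common to two distributions.

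### 2.3 Private Release of a Covariance Matrix

***One-sided Wishart noise.*** The mechanism and the faulty density calculation in [1] come from Jiang, Xie and Zhang [8]. The failure of pure privacy for this mechanism is not our discovery. Imtiaz and Sarwate proposed essentially the same mechanism, and Sarwate later retracted the claim [9]. Sheffet [10] proved that Wishart noise with more degrees of freedom gives $(\epsilon,\delta)$-privacy with $\delta>0$. What we add is the exact size of the failure for the framework of [1].

***Nuclear-Laplace noise.*** The work closest to our correction is that of d'Orsi and Novikov [11]. They use the $K$-norm mechanism [12] with density proportional to $e^{-\beta\|Z\|_*}$, and obtain pure privacy with spectral error $O(d/\epsilon)$ for a sum of outer products of unit vectors. Matching lower bounds appear in [13], so this rate is not new.

Their noise could also be used to correct [1]. Its density-ratio bound is immediate, but its spectral bound takes a dedicated analysis of the singular values. Our noise is sampled from two Gaussian matrices, and its spectral bound is a textbook estimate. We know of no earlier use of a Wishart difference for pure privacy, although the scalar case is the classical Laplace mechanism [14].

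## 3 Preliminaries and the Problem

Table 1 lists the notation. All maps are measurable, and all densities are with respect to Lebesgue measure on symmetric matrices.

**Table 1. Notation.**

| Symbol | Meaning |
|---|---|
| $m\ge2$, $d\ge1$, $T\ge1$ | numbers of tasks, features and rounds |
| $W=[w_1,\dots,w_m]$ | the $d\times m$ model matrix |
| $\hat w_{[-i]}^{(1:T)}$ | all outputs of all tasks other than $i$ |
| $A\succ B$, $A\succeq B$ | $A-B$ is positive definite, positive semidefinite |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$, $\Vert\cdot\Vert_*$ | spectral, Frobenius and trace norms |

**Definition 1 (Wishart noise [15]).** Let $G$ be an $n\times(n+1)$ matrix of independent standard Gaussians, and let $\beta>0$. The law of $GG^{\mathsf T}/(2\beta)$ is $W_n(n+1,\frac1{2\beta}I)$. Its density is
$$p_\beta(X)=C_{n,\beta}\,e^{-\beta\operatorname{tr}X}\,\mathbf 1\{X\succ0\}.$$

**Definition 2 (MP-MTL [1]).** Two runs of an algorithm are *$i$-neighboring* if they differ only in the dataset of task $i$ and in the models that task $i$ submits. These models may differ in every round and may depend on earlier rounds. The algorithm is *$(\epsilon,\delta)$-MP-MTL* if, for every $i$, every such pair of runs and every event $\mathcal S$,
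$$\mathbb P\big(\hat w_{[-i]}^{(1:T)}\in\mathcal S\big)\le e^\epsilon\,\mathbb P'\big(\hat w_{[-i]}^{(1:T)}\in\mathcal S\big)+\delta .$$

In [1], this adaptive experiment is written by conditioning on the inputs of each round. Our counterexample has $T=1$, so it does not depend on how that notation treats the history.

**Definition 3 (Composition bound [1], [5]).** For $\epsilon_1,\dots,\epsilon_T>0$ and $0\le\delta<1$, put $\mu=\sum_t\epsilon_t\tanh(\epsilon_t/2)$ and $v=\sum_t\epsilon_t^2$. Then
$$CB(\{\epsilon_t\},\delta)=\min\Big\{\sum_t\epsilon_t,\ \ \mu+\sqrt{2v\log(1/\delta)},\ \ \mu+\sqrt{2v\log(e+\sqrt v/\delta)}\Big\}.$$
The last two terms are infinite when $\delta=0$.

## 4 Methodology

### 4.1 The Framework and a Counterexample

**Algorithm 1 (the framework of [1]).** Fix $K>0$ and budgets with $CB(\{\epsilon_t\},\delta)\le\epsilon$. For $t=1,\dots,T$:

1. Clip each submitted model to Euclidean norm at most $K$, obtaining $\widetilde W$.
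2. Form $S_t=\widetilde W\widetilde W^{\mathsf T}$ (*feature form*, $n=d$) or $S_t=\widetilde W^{\mathsf T}\widetilde W$ (*task form*, $n=m$).
3. Set $\Sigma^{(t)}=S_t+E_t$, with a fresh $E_t\sim W_n(n+1,\frac{K^2}{2\epsilon_t}I)$.
4. Compute $M^{(t)}$ by an arbitrary function of $\Sigma^{(1:t)}$.
5. Each task computes its output $\hat w_j^{(t)}$ and its next submission by an arbitrary rule, using only $M^{(t)}$, its own data and its own past.

The original theorem says that Algorithm 1 is $(\epsilon,\delta)$-MP-MTL.

The low-rank and group-sparse estimators of [1] are instances of the feature form, with a step size $\eta$ and a regularization parameter $\lambda$. When $d=1$, both output
$$\hat w_j^{(1)}=\max\big\{0,\,1-\eta\lambda/\sqrt{\Sigma^{(1)}}\big\}\,\tilde w_j. \tag{1}$$

**Proposition 1 (Counterexample).** *Let $\epsilon>0$ and $0\le\delta<1-e^{-\epsilon}$. Take $d=T=K=\eta\lambda=1$, $m=2$ and the admissible budget $\epsilon_1=\epsilon$. Then neither estimator is $(\epsilon,\delta)$-MP-MTL.*

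For instance, $\epsilon=0.1$ requires $\delta>0.095$, and $\epsilon=1$ requires $\delta>0.63$.

### 4.2 Privacy Guarantees with the Original Noise

Everything below rests on the following elementary identity.

**Lemma 1 (Lack of memory).** *For $A\succeq0$ and symmetric $X$,*
$$e^{-\beta\operatorname{tr}A}\,p_\beta(X-A)=p_\beta(X)\,\mathbf 1\{X\succ A\}. \tag{2}$$
*Consequently $p_\beta(X-A)\le e^{\beta\operatorname{tr}A}p_\beta(X)$. Also, a matrix $E$ with density $p_\beta$ satisfies $\mathbb P(E\succ A)=e^{-\beta\operatorname{tr}A}$.*

The indicator in (2) is the factor missing from the calculation in [1].

**Theorem 1 (Original noise).** *Let $\delta_*=1-\exp(-\sum_t\epsilon_t)$.*

*(a) In the feature form, every instance of Algorithm 1 is $(0,\delta_*)$-MP-MTL.*

*(b) In either form, for all $d$, $m$ and $T$, some instance fails to be $(\epsilon',\delta')$-MP-MTL for every finite $\epsilon'$ and every $\delta'<\delta_*$.*

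*(c) In the task form with $T=1$, statement (b) also holds with $\delta_*$ replaced by $\mathbb P(\chi^2_3<4\epsilon_1\sqrt{m-1})$.*

Thus the feature-form framework guarantees $(\epsilon',\delta')$-MP-MTL if and only if $\delta'\ge\delta_*$. In the task form, the required $\delta'$ tends to $1$ as the number of tasks grows.

**Remark 1.** No data-independent noise $E\succeq0$ can give $\delta=0$, so rescaling cannot rescue the original theorem. Indeed, let $a$ be the essential infimum of $E_{11}$. The event $\Sigma^{(1)}_{11}<a+K^2$ has positive probability when $S_1=0$, and probability zero when $S_1=K^2e_1e_1^{\mathsf T}$.

### 4.3 Privacy Guarantees with Two-Sided Noise

**Lemma 2 (Wishart difference).** *Let $E,E'$ be independent with density $p_\beta$. Then $E-E'$ has an everywhere positive density $q_\beta$ such that, for all symmetric $Z$ and $\Delta$,*
$$q_\beta(Z+\Delta)\le e^{\beta\|\Delta\|_*}\,q_\beta(Z).$$

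**Algorithm 2 (corrected framework).** Let $D=2K^2$ in the feature form and $D=4\sqrt m\,K^2$ in the task form. Fix any data-independent constants $c_t$, for example zero. Run Algorithm 1 with Step 3 replaced by
$$\Sigma^{(t)}=S_t+N_t,\qquad N_t=E_t-E_t'+c_tI,$$
where $E_t,E'_t\sim W_n(n+1,\frac{D}{2\epsilon_t}I)$ are fresh and independent.

**Theorem 2 (Two-sided noise).** *In both forms, every instance of Algorithm 2 is $(\epsilon,\delta)$-MP-MTL.*

This covers the corrected low-rank and group-sparse estimators. Any rule for handling nonpositive eigenvalues of $\Sigma^{(t)}$ is part of Step 4 and does not affect privacy.

### 4.4 Size of the Noise

The utility analyses in [1] concern the feature form. They use two properties of the noise: it is positive definite, and its spectral norm is $O(K^2d\log d/\epsilon_t)$ with high probability. A deterministic shift gives the corrected noise both properties with high probability.

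**Proposition 2.** *For $0<\gamma<1$, set*
$$c_t=\frac{D}{2\epsilon_t}\Big(\sqrt n+\sqrt{n+1}+\sqrt{2\log(2T/\gamma)}\Big)^2 .$$
*With probability at least $1-\gamma$, we have $0\prec E_t\preceq N_t\preceq2c_tI$ for all $t$. In the feature form this gives $\|N_t\|=O\big(K^2(d+\log(T/\gamma))/\epsilon_t\big)$.*

We make no claim about the convergence theorems of [1], or about utility in the task form.

## 5 Conclusions

The main theorem of [1] fails because one-sided noise has a support that moves with the data. Lack of memory measures this failure exactly in the feature form, where the best guarantee is $(0,1-e^{-\sum_t\epsilon_t})$. The same identity, together with symmetry, shows that a difference of two Wishart matrices gives the intended guarantee for every admissible budget schedule.

## References

[1] J. Liang, Z. Liu, J. Zhou, X. Jiang, C. Zhang and F. Wang. Model-protected multi-task learning. arXiv:1809.06546. All statements about this work refer to the arXiv text.

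[2] M. Kearns, M. Pai, A. Roth and J. Ullman. Mechanism design in large games: incentives and privacy. ITCS, 2014.

[3] J. Hsu, Z. Huang, A. Roth, T. Roughgarden and Z. S. Wu. Private matchings and allocations. STOC, 2014.

[4] S. Hu, Z. S. Wu and V. Smith. Private multi-task learning: formulation and applications to federated learning. TMLR, 2023.

[5] P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. IEEE Trans. Inform. Theory, 2017.

[6] C. Dwork, G. Rothblum and S. Vadhan. Boosting and differential privacy. FOCS, 2010.

[7] M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[8] W. Jiang, C. Xie and Z. Zhang. Wishart mechanism for differentially private principal components analysis. AAAI, 2016.

[9] H. Imtiaz and A. D. Sarwate. Symmetric matrix perturbation for differentially-private principal component analysis. ICASSP, 2016. Retraction posted on Sarwate's blog *The Ergodic Walk* (cited from memory).

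[10] O. Sheffet. Private approximations of the 2nd-moment matrix using existing techniques in linear regression. arXiv:1507.00056.

[11] T. d'Orsi and G. Novikov. On purely private covariance estimation. arXiv:2510.26717.

[12] M. Hardt and K. Talwar. On the geometry of differential privacy. STOC, 2010.

[13] T. d'Orsi, G. Novikov and W. McKelvie. Settling pure differentially private covariance estimation. arXiv:2612.11336.

[14] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[15] A. K. Gupta and D. K. Nagar. *Matrix Variate Distributions*. Chapman & Hall/CRC, 2000.

[16] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc., 1963.

[17] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

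---

# Supplemental Materials

## Appendix A: Properties of Differential Privacy

Call $\Sigma^{(1:T)}$ the *transcript*, and write $X=(X_1,\dots,X_T)$ for a possible value of it. In proving a privacy guarantee, we may fix all randomness other than the curator's noise, because the inequality in Definition 2 is preserved by averaging. We do so throughout.

**Lemma 3 (Reduction to the transcript).** *Suppose the noise in round $t$ has density $g_t$. Two $i$-neighboring runs have transcript densities*
$$P(X)=\prod_t g_t(X_t-S_t),\qquad P'(X)=\prod_t g_t(X_t-S_t'),$$
*where $S_t$ and $S'_t$ are functions of $X_{1:t-1}$, formed from clipped model matrices that agree outside column $i$. If $P(B)\le e^\epsilon P'(B)+\delta$ for all events $B$, then the two runs satisfy the inequality in Definition 2.*

*Proof.* By induction on $t$, a task's output and submission after round $t$ are functions of $X_{1:t}$. For a task $j\ne i$, these functions are the same in both runs. The chain rule gives the two densities. Finally, $\{\hat w_{[-i]}^{(1:T)}\in\mathcal S\}$ is the same set of transcripts in both runs. ∎

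**Lemma 4 (Composition).** *Let $P=\prod_tP_t(X_t\mid X_{1:t-1})$ and $P'=\prod_tP'_t(X_t\mid X_{1:t-1})$ be products of positive conditional densities. Suppose that $L_t=\log(P_t/P'_t)$ satisfies $|L_t|\le\epsilon_t$. If $CB(\{\epsilon_t\},\delta)\le\epsilon$, then $P(B)\le e^\epsilon P'(B)+\delta$ for all $B$.*

*Proof.* Put $L=\sum_tL_t$ and take expectations under $P$. Then
$$P(B)-e^\epsilon P'(B)\le\mathbb E\,(1-e^{\epsilon-L})_+ . \tag{3}$$
The right side vanishes if $\epsilon\ge\sum_t\epsilon_t$. Otherwise $\delta>0$ and $\epsilon\ge\mu+x$, where $x>0$ is one of the two square roots in Definition 3.

By convexity, $e^{-L_t}\le\cosh\epsilon_t-(L_t/\epsilon_t)\sinh\epsilon_t$. The left side has conditional mean $1$ given $X_{1:t-1}$. Hence
$$\mathbb E[L_t\mid X_{1:t-1}]\le\epsilon_t\,\frac{\cosh\epsilon_t-1}{\sinh\epsilon_t}=\epsilon_t\tanh(\epsilon_t/2).$$
Hoeffding's lemma [16] states that $\mathbb Ee^{sY}\le e^{s\mathbb EY+s^2a^2/2}$ whenever $|Y|\le a$. Applying it conditionally in each round gives $\mathbb Ee^{sL}\le e^{s\mu+s^2v/2}$ for $s>0$.

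For all real $y$, we have $(1-e^{-y})_+\le\min\{1,y_+\}\le\min\{1,1/s\}\,e^{sy}$. Taking $y=L-\epsilon$ and $s=x/v$ bounds (3) by
$$\min\{1,v/x\}\,e^{-x^2/(2v)}.$$
If $x=\sqrt{2v\log(1/\delta)}$, this is at most $\delta$. If $x=\sqrt{2v\log(e+\sqrt v/\delta)}$, then $x\ge\sqrt v$, so it is at most $\sqrt v/(e+\sqrt v/\delta)\le\delta$. ∎

## Appendix B: Proofs of the Results in Section 4

### B.1 Proof of Proposition 1

The budget is admissible because $CB(\{\epsilon_1\},\delta)\le\epsilon_1=\epsilon$. By Definition 1, the noise $E$ is exponential with rate $\epsilon$.

Let $w_2=1$ in both runs. Let $w_1=0$ in the first run and $w_1=1$ in the second. Then $\Sigma^{(1)}$ equals $1+E$ and $2+E$, respectively.

By (1), the event $\hat w_2^{(1)}<1-1/\sqrt2$ is the event $\Sigma^{(1)}<2$. Its probability is $1-e^{-\epsilon}$ in the first run and $0$ in the second. Definition 2 therefore requires $\delta\ge1-e^{-\epsilon}$. ∎

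### B.2 Proof of Lemma 1

Since $X\succ A$ implies $X\succ0$, both sides of (2) equal $C_{n,\beta}\,e^{-\beta\operatorname{tr}X}\mathbf 1\{X\succ A\}$. Dropping the indicator gives the inequality. Integrating (2) gives the probability. ∎

### B.3 Proof of Theorem 1

The noise in round $t$ has density $p_t=p_{\epsilon_t/K^2}$.

**(a)** Use Lemma 3. Let $w$ and $w'$ be the clipped models of task $i$ in round $t$ of the two runs, and put
$$U_t=S_t+w'w'^{\mathsf T}=S'_t+ww^{\mathsf T}.$$
Both $U_t-S_t$ and $U_t-S'_t$ are positive semidefinite with trace at most $K^2$. By Lemma 1, both $p_t(X_t-S_t)$ and $p_t(X_t-S'_t)$ are at least $e^{-\epsilon_t}p_t(X_t-U_t)$. Multiplying over $t$ gives
$$P,\ P'\ \ge\ (1-\delta_*)R,\qquad\text{where } R(X)=\prod_tp_t(X_t-U_t).$$
Here $R$ is a probability density, because $U_t$ depends only on $X_{1:t-1}$. Thus $P-(1-\delta_*)R$ is nonnegative with total mass $\delta_*$, and
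$$P(B)\le(1-\delta_*)R(B)+\delta_*\le P'(B)+\delta_* .$$

**(b)** Let $A=K^2e_1e_1^{\mathsf T}$, of size $n\times n$, and let $M^{(t)}=\Sigma^{(t)}$. Task 2 outputs and submits a fixed nonzero vector, an *alarm*, if $\Sigma^{(t)}\not\succ A$. Otherwise it outputs and submits zero. Every other task keeps its initial model.

In the first run, all models start at zero. Then $S_t=0$ up to the first alarm. By Lemma 1, no alarm occurs with probability $\prod_te^{-\epsilon_t}=1-\delta_*$.

In the second run, task 1 starts at $Ke_1$ instead. Then $S_t=A$ up to the first alarm. Since $E_t\succ0$, almost surely no alarm occurs.

An alarm thus has probability $\delta_*$ in one run and $0$ in the other. This forces $\delta'\ge\delta_*$.

**(c)** In the first run, every task starts at $Ke_1$. In the second, task 1 starts at $-Ke_1$. With $g=(0,1,\dots,1)^{\mathsf T}$,
$$\Delta=S_1'-S_1=-2K^2(e_1g^{\mathsf T}+ge_1^{\mathsf T}).$$
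Its nonzero eigenvalues are $\pm\rho$, where $\rho=2K^2\sqrt{m-1}$.

Task 2 raises an alarm if $\Sigma^{(1)}\not\succ S_1'$. This has probability zero in the second run. In the first run it occurs exactly when $E_1\not\succ\Delta$.

By rotation invariance, we may take $\Delta=\operatorname{diag}(\rho,-\rho,0,\dots,0)$ and $E_1=\frac{K^2}{2\epsilon_1}GG^{\mathsf T}$. Every vector $x=(1,0,x_3,\dots,x_m)^{\mathsf T}$ satisfies $x^{\mathsf T}\Delta x=\rho$. The minimum $Y$ of $\|G^{\mathsf T}x\|_2^2$ over these vectors is the squared distance from row 1 of $G$ to the span of rows $3,\dots,m$. That span is independent of row 1 and almost surely has codimension $3$ in $\mathbb R^{m+1}$, so $Y\sim\chi_3^2$.

An alarm occurs whenever $\frac{K^2}{2\epsilon_1}Y<\rho$, that is, whenever $Y<4\epsilon_1\sqrt{m-1}$. ∎

### B.4 Proof of Lemma 2

The density of $E-E'$ is
$$q_\beta(Z)=\int p_\beta(Z+Y)\,p_\beta(Y)\,dY.$$
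It is finite because $p_\beta$ is bounded. The substitution $Y\mapsto Y-Z$ shows that it is even.

For $A\succeq0$, applying Lemma 1 under the integral gives $q_\beta(Z-A)\le e^{\beta\operatorname{tr}A}q_\beta(Z)$. Replacing $Z$ by $-Z$ and using evenness gives the same bound for $q_\beta(Z+A)$.

Write $\Delta=\Delta_+-\Delta_-$, with $\Delta_\pm\succeq0$ and $\operatorname{tr}\Delta_++\operatorname{tr}\Delta_-=\|\Delta\|_*$. Applying the two bounds in turn proves the inequality. If $q_\beta$ vanished at one point, the inequality would make it vanish everywhere, so it is positive. ∎

### B.5 Proof of Theorem 2

Use Lemma 3, and let $V,V'$ be the two clipped model matrices in round $t$, with $i$-th columns $w,w'$. In the feature form,
$$\|S_t-S_t'\|_*=\|ww^{\mathsf T}-w'w'^{\mathsf T}\|_*\le2K^2=D.$$
In the task form, $S_t-S'_t=V^{\mathsf T}(V-V')+(V-V')^{\mathsf T}V'$, so
$$\|S_t-S_t'\|_*\le(\|V\|_F+\|V'\|_F)\,\|V-V'\|_F\le2\sqrt m\,K\cdot2K=D.$$
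The noise density is $g_t(Z)=q_{\epsilon_t/D}(Z-c_tI)$. Lemma 2 therefore gives
$$\left|\log\frac{g_t(X_t-S_t)}{g_t(X_t-S_t')}\right|\le\epsilon_t .$$
Lemma 4 yields the $(\epsilon,\delta)$ inequality for the transcript, and Lemma 3 transfers it to the outputs of the other tasks. ∎

### B.6 Proof of Proposition 2

For an $n\times(n+1)$ standard Gaussian matrix $G$ and $u>0$, Theorem II.13 of [17] gives
$$\mathbb P\big(\|G\|>\sqrt n+\sqrt{n+1}+u\big)\le e^{-u^2/2}.$$
Take $u=\sqrt{2\log(2T/\gamma)}$ and a union bound over the $2T$ Wishart matrices. With probability at least $1-\gamma$, we have $0\prec E_t\preceq c_tI$ and $0\prec E'_t\preceq c_tI$ for every $t$. On this event, $N_t=E_t+(c_tI-E_t')$ satisfies $E_t\preceq N_t\preceq2c_tI$. ∎
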